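# Sharp Channel Bounds for Exponential Operator Approximations of Linear Dispersive Initial Value Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential neural operators model the solution map of an initial value problem by the exponential of a local convolution on multiwavelet coefficients. We determine how many channels one such linear layer needs for $u_t+\partial_x^m u=0$ on the real line, with $m$ odd. This includes the linearized Korteweg–de Vries (KdV) equation. Fix a convolution radius $b\ge m$ and a relative error below one, to be attained at time $\tau$ for all data band-limited to the Nyquist frequency of a mesh of width $h$. As $T=\tau/h^m\to\infty$, the optimal number of channels is
$$\Theta\Big(\sqrt{\log T/\log\log T}\Big).$$
The lower bound uses accuracy at a single time and allows arbitrarily large, non-normal and unstable weights. The upper bound is attained by a generator that conserves the $L^2$ norm. When accuracy is required on all of $[0,\tau]$ with a fixed, sufficiently large number of unknowns per wavelength, the optimal count is $\Theta(\sqrt{\log T})$. In that regime, schemes with inter-cell coupling of bounded rank, such as standard discontinuous Galerkin methods, need $\Omega(\log T)$ channels.

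## 1 Introduction

The solution of a linear initial value problem (IVP) is the exponential of a local operator. It is therefore natural to parametrize a learned solution map in the same way. We ask how far this parametrization can be pushed.

**Neural Operators** Neural operators aim to learn maps between function spaces with a number of parameters that does not grow with the resolution (Li et al., 2020; Gupta et al., 2021). The Padé exponential model of Anonymous (n.d.) is built from exponentials of short convolutions on Legendre multiwavelet coefficients, and is tested on KdV. That work bounds the gradients of its exponential block, but does not study what the block can approximate.

**Exponential Operators** A convolution $L$ of fixed radius on $k$ channels has $O(k^2)$ weights, but $e^L$ has an unbounded receptive field (Hoogeboom et al., 2020). Since the weights can be arbitrarily large, neither locality nor a count of bits gives a lower bound. Classical order barriers (Iserles & Strang, 1983) do not apply either. A layer fitted at a single time need not come from a consistent or stable scheme, and its output may result from cancellation between very large terms.

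**Padé Approximation** The standard choices of $L$ on this space are discontinuous Galerkin (DG) operators. Their dispersion is governed by Padé approximants of the exponential, and has order $2k+O(1)$ (Hu & Atkins, 2002; Ainsworth, 2004; Ainsworth & Fu, 2019). To improve the resulting channel count, a higher order for each fixed $k$ would not be enough. The optimal $k$ grows with $T$, so stability and error constants must be controlled uniformly in $k$.

**Our Contributions** For $u_t+\partial_x^mu=0$ on the line, with $m$ odd, and for worst-case band-limited data, we prove the following.

(*i*) An exponential layer of fixed radius that is accurate up to the Nyquist frequency at one time must satisfy $T\le k^{Ck^2}$.

(*ii*) A conservative generator attains this bound up to the constant in the exponent. Its error estimate is uniform in $k$ and holds down to a fixed number of unknowns per wavelength.

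(*iii*) For accuracy on a whole time interval we obtain matching bounds throughout that range of resolutions, and a quadratic separation in channel count from every scheme with coupling of bounded rank.

(*iv*) The lower bound extends, with a weaker exponent, to two exponentials separated by a ReLU, and to the non-linear KdV flow as target.

## 2 Exponential Operators for Initial Value Problems

Section 2.1 fixes the problem, Section 2.2 the discretization, and Section 2.3 states the results.

### 2.1 Initial Value Problem

For a polynomial $p(s)=\sum_{j\le m}p_js^j$ with $\operatorname{Re}p(i\omega)\le\gamma$ for all real $\omega$, consider
$$u_t=p(\partial_x)u,\qquad x\in\mathbb R. \tag{1}$$
Its solution operator on $L^2(\mathbb R)$ is denoted by $S(t)$. The *dispersive case* is $p(s)=-s^m$ with $m$ odd, for which $\gamma=0$. It gives transport for $m=1$ and linearized KdV for $m=3$.

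**Operator Problem** Given a mesh width $h$, let $\mathcal B_\sigma$ consist of the functions in $L^2(\mathbb R)$ with Fourier support in $[-\sigma/h,\sigma/h]$. The Nyquist band is $\sigma=\pi$. For a linear map $\mathcal N$, put
$$\operatorname{err}_\sigma(\mathcal N,\tau)=\sup_{0\ne u\in\mathcal B_\sigma}\frac{\|\mathcal Nu-S(\tau)u\|}{\|u\|},\qquad T=\frac{\tau}{h^m}.$$
Functions may be complex. For real operators, restricting to real $u$ gives the same value.

### 2.2 Multiwavelet Discretization

Let $\mathbf V_h^k\subset L^2(\mathbb R)$ be the space of functions that are polynomials of degree less than $k$ on each cell $(jh,(j+1)h)$ (Alpert et al., 2002). Let $\Pi$ be the orthogonal projection onto it. Orthonormal Legendre coefficients identify $\mathbf V_h^k$ with $\ell^2(\mathbb Z;\mathbb C^k)$.

A *convolution of radius $b$* is a map $(Lx)_j=\sum_{|l|\le b}L_lx_{j+l}$, with symbol $L(z)=\sum_l L_lz^l$. An *exponential layer with $k$ channels and radius $b$* is
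$$\mathcal N=U_1e^{L}U_0\Pi, \tag{2}$$
where $U_0,L,U_1$ are convolutions of radius $b$ with arbitrary complex weights. The weights may depend on $h$ and $\tau$. Lifting polynomials of lower degree to $k$ hidden channels is a special case.

### 2.3 Exponential Operator Approximations

**Theorem 1** (Lower bound at a single time). *In the dispersive case, let $b\ge1$, $k\ge2$ and $0<\varepsilon<1$. If a layer (2) satisfies $\operatorname{err}_\pi(\mathcal N,\tau)\le\varepsilon$, then*
$$T\le k^{Ck^2},\qquad C=C(m,b,\varepsilon).$$

**Theorem 2** (Construction). *There are absolute constants $c,C>0$ with the following property. For all sufficiently large $k$ there are an integer $R\ge ck$ and a real skew-adjoint convolution $D$ of radius one on $k$ channels, with $\|D\|\le Ck^2$, such that the following holds for every equation (1) once $k\ge k_0(m)$. The convolution $L=p(D/h)$ has radius $m$, and for all $t\ge0$ and $0<\sigma\le R/3$ it satisfies $\|e^{tL}\|\le e^{\gamma t}$ and*
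$$\operatorname{err}_\sigma(e^{tL}\Pi,t)\le e^{\gamma t}\Big[\Big(\frac{3\sigma}R\Big)^{R}+t\sum_{j\ge1}\frac{|p_j|}{h^j}\Big(\frac{3\sigma}R\Big)^{R^2/2}\Big]. \tag{3}$$

In the dispersive case $L$ is skew-adjoint, so $e^{tL}$ conserves the $L^2$ norm.

**Corollary 1** (Optimal channel count). *In the dispersive case, fix $b\ge m$ and $0<\varepsilon<1$. As $T\to\infty$, the least $k\ge2$ for which some layer (2) has $\operatorname{err}_\pi(\mathcal N,\tau)\le\varepsilon$ is $\Theta(\sqrt{\log T/\log\log T})$.*

*Proof.* Theorem 1 forces $k^2\log k\ge C^{-1}\log T$. Conversely, (3) is at most $\varepsilon$ when $k$ is large and $k^2\log k\ge C'\log T$. □

If accuracy is required at all intermediate times, the lower bound can also track the bandwidth and the rank of the coupling between cells.

**Theorem 3** (Lower bound on a time interval). *In the dispersive case, let $0<\varepsilon<1$ and $0<\sigma\le k$. Let $U_0,L,U_1$ be convolutions of any finite radius, and put $d=\sum_l|l|\operatorname{rank}L_l$. If $\operatorname{err}_\sigma(U_1e^{tL}U_0\Pi,t)\le\varepsilon$ for all $t\in[0,\tau]$, then*
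$$T\le(Ck/\sigma)^{(mk+1)(d+1)},\qquad C=C(m,\varepsilon).$$

Theorems 1 and 3 are proved in Appendix C, and Theorem 2 in Appendix D.

## 3 Consequences

### 3.1 Korteweg–de Vries Equation

For $m=3$ and $\tau=1$, Corollary 1 gives $\Theta(\sqrt{\log h^{-1}/\log\log h^{-1}})$ channels. No fixed number works at every resolution, even with retraining.

The block of Anonymous (n.d.) places a ReLU between the two Padé polynomials. When their degrees tend to infinity in proportions $\alpha$ and $1-\alpha$, these polynomials tend to $e^{\alpha z}$ and $e^{-(1-\alpha)z}$. The limiting block is thus a special case of
$$\mathcal N(u)=U_2e^{L_2}\operatorname{ReLU}\big(U_1e^{L_1}U_0\Pi u+\beta\big)+\beta'. \tag{4}$$
Here $U_0,U_1,U_2,L_1,L_2$ are real convolutions of radius $b$, and $\beta,\beta'\in\mathbb R^k$.

**Corollary 2.** *Let $k\ge2$ and $0<\varepsilon<1$. Let $\mathcal S$ be the time-$\tau$ map of $u_t=-\frac12uu_x-u_{xxx}$ on the line, or of its linearization. Suppose that (4) satisfies $\|\mathcal N(u)-\mathcal S(u)\|\le\varepsilon\|u\|$ for all sufficiently small real $u\in\mathcal B_\pi$. Then $\tau/h^3\le k^{Ck^4}$, with $C=C(b,\varepsilon)$.*

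The proof is in Appendix C.4.

### 3.2 Long-Time Propagation

The number of unknowns per shortest wavelength is $2\pi k/\sigma$. In the dispersive case, fix $b\ge m$ and $\varepsilon$. Let $k$ be large and $\sigma\le c'k$, with $c'>0$ a small constant. Since $d\le b(b+1)k$, Theorems 2 and 3 show that the longest interval of accuracy satisfies
$$\log T=\Theta\big(k^2\log(k/\sigma)\big).$$

If cells communicate through a bounded number of traces, as they do with standard DG fluxes, then $d=O(1)$. Theorem 3 then allows only $\log T=O(k\log(k/\sigma))$, however the remaining weights are chosen.

| Resolution | Bounded-rank coupling | Optimal convolution |
|---|---|---|
| Nyquist band | $\Omega(\log T/\log\log T)$ | $\Theta(\sqrt{\log T/\log\log T})$ |
| $\sigma=c'k$ | $\Omega(\log T)$ | $\Theta(\sqrt{\log T})$ |

Table 1: Channels needed for accuracy on all of $[0,\tau]$.

## 4 Future Directions and Conclusion

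We have determined, up to constant factors, the number of channels that one exponential layer needs to propagate linear dispersive waves. The constants are not optimized, and the generator comes from a fixed-point theorem, so we claim no practical gain for small $k$. The lower bounds concern one block at one scale and worst-case data. They do not contradict good average performance on smooth random inputs. We leave open the gap between the exponents $k^2$ and $k^4$ for (4), and the corresponding question for the full multi-scale network.

Working on the whole line matters. On a periodic grid with an odd prime number $n$ of points, the numbers $\sin(2\pi j/n)$, $0<j<n/2$, are rationally independent. By Kronecker's theorem, the scalar symbols $e^{a(z-1/z)}$, $a\in\mathbb R$, then approximate every real unitary multiplier that fixes constants. This suggests that a periodic theory must also account for the size of the weights.

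## References

M. Ainsworth. Dispersive and dissipative behaviour of high order discontinuous Galerkin finite element methods. *J. Comput. Phys.*, 198, 2004.

M. Ainsworth and G. Fu. Dispersive behavior of an energy-conserving discontinuous Galerkin method for the one-way wave equation. *J. Sci. Comput.*, 2019. arXiv:1806.04306.

B. Alpert, G. Beylkin, D. Gines, and L. Vozovoi. Adaptive solution of partial differential equations in multiwavelet bases. *J. Comput. Phys.*, 182, 2002.

Anonymous. Non-linear operator approximations for initial value problems. Manuscript, n.d.

P. Bakhvalov and M. Surnachev. Linear schemes with several degrees of freedom for the transport equation and the long-time simulation accuracy. *IMA J. Numer. Anal.*, 2024.

D. Coman and E. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. Amer. Math. Soc.*, 131, 2003.

G. Fu and C.-W. Shu. Optimal energy-conserving discontinuous Galerkin methods for linear symmetric hyperbolic systems. *J. Comput. Phys.*, 2019. arXiv:1804.10307.

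G. Gupta, X. Xiao, and P. Bogdan. Multiwavelet-based operator learning for differential equations. *NeurIPS*, 2021.

W. K. Hayman. *Multivalent Functions*. Cambridge University Press, 2nd edition, 1994.

E. Hoogeboom, V. Garcia Satorras, J. Tomczak, and M. Welling. The convolution exponential and generalized Sylvester flows. *NeurIPS*, 2020.

F. Q. Hu and H. L. Atkins. Eigensolution analysis of the discontinuous Galerkin method with nonuniform grids. *J. Comput. Phys.*, 182, 2002.

A. Iserles and G. Strang. The optimal accuracy of difference schemes. *Trans. Amer. Math. Soc.*, 277, 1983.

Z. Li et al. Fourier neural operator for parametric partial differential equations, 2020.

J. M. Melenk and S. Sauter. Convergence analysis for finite element discretizations of the Helmholtz equation with Dirichlet-to-Neumann boundary conditions. *Math. Comp.*, 79, 2010.

M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2, 1973.

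R. Tijdeman. On the number of zeros of general exponential polynomials. *Indag. Math.*, 33, 1971.

M. Voorhoeve and A. J. van der Poorten. Wronskian determinants and the zeros of certain functions. *Indag. Math.*, 37, 1975.

## A Related Work

**Dispersion** Bakhvalov & Surnachev (2024) study errors of the form $O(h^P+th^Q)$ for a fixed number of unknowns per cell. Ainsworth (2004) analyzes DG dispersion as the degree grows. For the Helmholtz equation, Melenk & Sauter (2010) avoid pollution with a degree logarithmic in the wavenumber, which parallels the bounded-rank column of Table 1. Our construction starts from the conservative scheme with doubled unknowns of Fu & Shu (2019). Its use of $O(k)$ channels to control $\Theta(k^2)$ coefficients is in the spirit of Paterson & Stockmeyer (1973).

**Exponential Polynomials** Lemma 1 below is a variant of known estimates for polynomials on the exponential curve (Tijdeman, 1971; Coman & Poletsky, 2003). Removing terms one at a time by first-order operators is a classical device for counting zeros (see Voorhoeve & van der Poorten, 1975). Distortion bounds for functions of bounded valence are also classical (Hayman, 1994). We combine these tools to handle exponents that are algebraic functions of unrestricted size.

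## B Notations and Standard Facts

We rescale to $h=1$. For $|z|=1$, a convolution acts on sequences $(z^jx)_j$ by the matrix $L(z)$. We write $X^\sharp(z)=X(1/z)^\top$, so a real convolution is skew-adjoint exactly when $X^\sharp=-X$. Constants may change from line to line.

Besides the theorems of Rouché and Brouwer, we use the following two results.

**Tijdeman's bound.** A non-zero function $\sum_jQ_j(\theta)e^{w_j\theta}$, with polynomials $Q_j$, has at most $3\sum_j(1+\deg Q_j)+4\rho\max_j|w_j|$ zeros in a disc of radius $\rho$.

**Bloch–Landau theorem.** If $F$ is holomorphic on $|\theta-\theta_0|<\rho$, its image contains a disc of radius $c\rho|F'(\theta_0)|$, where $c>0$ is absolute.

## C Proofs of the Lower Bounds

Here $p(s)=-s^m$, and every disc has a real center. Let $v(\theta)\in\mathbb C^k$ list the Legendre coefficients of $e^{i\theta x}$ on $(0,1)$. Integration by parts shows that the entries of $\theta^kv(\theta)$ are polynomials of degree at most $k$ in $\theta$ and $e^{i\theta}$. For the layer (2), put
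$$f(\theta)=e^{-Tp(i\theta)}\,v(-\theta)^\top U_1(z)e^{L(z)}U_0(z)v(\theta),\qquad z=e^{i\theta}. \tag{5}$$
If $\hat u$ is supported in an interval shorter than $2\pi$, Parseval's identity gives $\langle\mathcal Nu,S(T)u\rangle=\int f|\hat u|^2$. Concentrating $\hat u$ near a point, we obtain
$$|f(\theta)-1|\le\operatorname{err}_\sigma(\mathcal N,T)\qquad(-\sigma\le\theta\le\sigma). \tag{6}$$

### C.1 Two Lemmas

The first lemma limits how closely an eigenvalue can follow the dispersion relation.

**Lemma 1.** *Suppose that $\det(\lambda-L(z))$ involves at most $d+1$ consecutive powers of $z$. Let $I=[\theta_0,\theta_0+\ell]$ with $0\le\theta_0\le3$ and $0<\ell\le k$. If $L(e^{i\theta})$ has an eigenvalue within $\delta$ of $p(i\theta)$ for every $\theta\in I$, then*
$$\delta\ge(c\ell/k)^{N},\qquad N=(mk+1)(d+1),\quad c=c(m)>0.$$

*Proof.* Assume $\delta\le1$ and put $n=mk$. Multiply the characteristic polynomial by a constant and a power of $z$ to obtain a polynomial $\chi$ with
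$$F(\theta):=\chi(p(i\theta),e^{i\theta})=\sum_{j=0}^d\sum_{l=0}^nc_{jl}\frac{(i\theta)^l}{l!}e^{ij\theta},\qquad\max|c_{jl}|=1.$$
For $|z|=1$ and $|\lambda|\le(k+5)^m$ we have $|\chi|\le(d+1)e^{k+5}$. Cauchy's estimate in $\lambda$ gives $|F|\le\delta(d+1)e^{k+5}$ on $I$. Translation by $\theta_0$ changes $\max|c_{jl}|$ by a factor in $[e^{-3},e^3]$. It therefore suffices to prove $\max_{[0,\ell]}|F|\ge(c\ell/k)^N$ for every normalized sum of this form.

Choose $(j,l)$ with $|c_{jl}|=1$, and let $w(\zeta)=\prod_{j'\ne j}(\zeta-j')^{n+1}$, where $0\le j'\le d$. Let $Q$ be the product of $w(\zeta)(\zeta-j)^l$ and the Taylor polynomial of $1/w$ at $j$ of degree $n-l$. Then $\deg Q<N$ and
$$Q(-i\partial)F(0)=\sum_{j',l'}c_{j'l'}Q^{(l')}(j')/l'!=c_{jl}.$$
On $|\zeta-j|=1/2$ we have $|w|\ge(d!/4^d)^{n+1}$. Hence, on $|\zeta|=d+1$,
$$|Q|\le(2d+1)^{d(n+1)}(n+1)(4d+2)^n(4^d/d!)^{n+1}\le C^N.$$
It follows that $|F^{(a)}(0)|\ge C^{-N}(d+1)^a$ for some $a<N$.

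Put $G(x)=F((n+1)x)$. Its $a$-th Taylor coefficient has modulus at least $C^{-N}N^a/a!\ge C^{-N}$. All its coefficients have modulus at most $C^N$, because $|G(x)|\le(d+1)e^{N|x|}$. The coefficients of a polynomial of degree less than $2N$ are bounded by $C^N$ times its maximum on $[0,1]$. Applying this to the Taylor polynomial of $G(yx)$ gives
$$\max_{[0,y]}|G|\ge C^{-N}y^N-2C^Ny^{2N}\qquad(0<y\le1/2).$$
Take $y=c'\ell/(n+1)$ with $c'$ small. □

The second lemma says that a function close to a constant cannot consist only of rapidly varying terms.

**Lemma 2.** *Let $n\le k$, and let $f,\mu_1,\dots,\mu_n$ be holomorphic on a disc of radius $\rho$, with $|\mu_j|\ge\mu>0$. Suppose that $|f-1|\le\varepsilon<1$ on the real diameter and*
$$(1-\mu_n^{-1}\partial)\cdots(1-\mu_1^{-1}\partial)f=0.$$
*Then $\mu\rho\le C^k$, where $C=C(\varepsilon)$.*

*Proof.* Rescale the disc to $|\theta|<2$, so that $|\mu_j|\ge\nu=\mu\rho/2$. Let $\psi=(1-\theta^2)^k$. Integration by parts produces no boundary terms and gives
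$$\int_{-1}^1f\tilde\psi=0,\qquad \tilde\psi=(1+\partial\circ\mu_1^{-1})\cdots(1+\partial\circ\mu_n^{-1})\psi.$$
Cauchy's estimate, on discs whose radii decrease in steps of $1/k$, gives $|\tilde\psi-\psi|\le5^k((1+k/\nu)^k-1)$ on $[-1,1]$. Thus
$$(1-\varepsilon)(3/4)^k\le\Big|\int_{-1}^1 f\psi\Big|\le4\cdot5^k\big((1+k/\nu)^k-1\big),$$
which forces $\nu\le C^k$. □

### C.2 Proof of Theorem 3

Fix $\theta\in[0,\sigma]$, and replace $(L,T)$ by $(tL,t)$ in (5). As a function of $t$, the result is annihilated by $\prod_j(\partial_t-\mu_j)$, where the $\mu_j$ are the eigenvalues of $L(e^{i\theta})-p(i\theta)$. By (6) and Lemma 2, applied on the disc with diameter $[0,T]$, we have $\min_j|\mu_j|\le2C^k/T$.

The degree of $\det(\lambda-\sum_lx_lL_l)$ in $x_l$ is at most $\operatorname{rank}L_l$. Lemma 1 therefore applies with the stated $d$, with $I=[0,\sigma]$ and $\delta=2C^k/T$. □

### C.3 Proof of Theorem 1

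Constants may now depend on $m,b,\varepsilon$. By (6), $|f-1|\le\varepsilon$ on $[1,3]$.

**Step 1: Holomorphic eigenvalues.** Let $n_0$ be the largest number of distinct eigenvalues of $L(z)$. This number is attained exactly where the Hankel determinant $\det(\operatorname{tr}L(z)^{a+a'})_{0\le a,a'<n_0}$ is non-zero. That determinant is a Laurent polynomial of degree $O(k^2)$. Hence there is a disc $\Delta_0\subset\{|\theta-2|<1\}$ of radius at least $k^{-C}$ on which $L(e^{i\theta})$ always has $n_0$ distinct eigenvalues. On $\Delta_0$, the eigenvalues $\lambda_1,\dots,\lambda_k$ are holomorphic and have constant multiplicities.

Say that a meromorphic function on $\Delta_0$ has *complexity at most $n$* if it is a quotient of two polynomials of total degree at most $n$ in $\theta,e^{i\theta},e^{-i\theta},\lambda_1,\dots,\lambda_k$. Their coefficients are unrestricted.

**Lemma 3.** *Consider at most $k$ functions of complexity at most $n\ge1$, none identically zero. Put $K=k$ if each involves only one eigenvalue, and $K=k!$ otherwise. Every disc in $\Delta_0$ of radius $\rho$ contains a disc of radius $\rho'=\rho(Kn)^{-C}$ on which each of these functions $g$ is holomorphic, has no zeros, and satisfies $|g'/g|\le1/\rho'$.*

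*Proof.* Let $G\not\equiv0$ be a polynomial expression of degree at most $n$. Form $K$ conjugates of $G$, either by substituting each eigenvalue for the one that occurs, or by permuting all the eigenvalues. The elementary symmetric functions of these conjugates are polynomials in $\theta,e^{\pm i\theta}$ of degree at most $bKn$. The last one that does not vanish identically is the product of the conjugates that do not vanish identically. By Tijdeman's bound, this product, and hence $G$, has at most $\nu=\lceil C(Kn)^2\rceil$ zeros in $\Delta_0$.

Place $2k\nu+1$ disjoint equal discs along the diameter of the given disc. One of them contains no zero of any numerator or denominator. Write $g=G_1/G_2$ and apply the zero bound to $G_1-aG_2$ for $a\in\mathbb C$. This shows that $g$ is constant or takes each value at most $\nu$ times.

The image of $\log g$ therefore contains no disc of radius $\pi(\nu+1)$, since such a disc contains $\nu+1$ points congruent modulo $2\pi i$. The Bloch–Landau theorem gives $|g'/g|\le Ck\nu^2/\rho$ on the concentric disc of half the radius. Shrinking that disc to radius $\rho'$ finishes the proof. □

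**Step 2: Every phase varies rapidly.** Put $\Lambda_j=\lambda_j-Tp(i\theta)$ and $\chi(\lambda,\theta)=\det(\lambda-L(e^{i\theta}))$. If $\lambda_j$ has multiplicity $a$, then
$$\lambda_j'=-\frac{\partial_\theta\partial_\lambda^{a-1}\chi}{\partial_\lambda^a\chi}(\lambda_j,\theta). \tag{7}$$
So $\Lambda_j'$ has complexity $O(k)$ and involves only one eigenvalue.

On a real interval $I\subset\Delta_0$ starting at $\theta_1$, the matrix $(L-\Lambda_j(\theta_1))/T$ has an eigenvalue within $2\sup_I|\Lambda_j'|/T$ of $p(i\theta)$. Lemma 1 with $d=2bk$ gives
$$\sup_I|\Lambda_j'|\ge T(c|I|/k)^{Ck^2}.$$
In particular $\Lambda_j'\not\equiv0$. Lemma 3 supplies a disc $\Delta_1$ of radius at least $k^{-C}$ on which every $|\Lambda_j'|$ varies by a factor of at most $e^2$. Taking $I$ inside $\Delta_1$, we obtain
$$|\Lambda_j'|\ge2\mu\ \text{ on }\Delta_1\text{ for all }j,\qquad\mu:=Tk^{-C_1k^2}. \tag{8}$$

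**Step 3: Elimination.** The residue formula for the matrix exponential writes $f=\sum_ja_je^{\Lambda_j}$, summed over distinct eigenvalues, with
$$a_j=v(-\theta)^\top U_1\operatorname*{Res}_{\zeta=\lambda_j}\frac{e^{\zeta-\lambda_j}\operatorname{adj}(\zeta-L)}{\prod_l(\zeta-\lambda_l)}\,U_0v(\theta).$$
These amplitudes have complexity at most $k^C$. The formula also covers Jordan blocks.

Choose $j$ with $a_j\not\equiv0$, and use Lemma 3 to shrink the current disc so that $|a_j'/a_j|\le1/\rho'$. Put $\mu_1=\Lambda_j'+a_j'/a_j$. If $\mu\rho'\ge1$, then $|\mu_1|\ge\mu$ by (8). The operator $1-\mu_1^{-1}\partial$ removes the $j$-th term and replaces every other amplitude by
$$a_l-(a_l'+\Lambda_l'a_l)/\mu_1.$$
Repeat until no term remains. This takes at most $k$ rounds.

An arithmetic operation at most doubles a common bound $n$ on the complexities. By (7), differentiation increases it to at most $2n+Ck^2$. Hence all complexities stay below $C^kk^C$, and each round divides the radius by at most $k^{Ck}$. All radii are therefore at least $k^{-C_2k^2}$.

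If $\mu\ge k^{C_2k^2}$, every round is permitted, and Lemma 2 on the final disc gives $\mu\le C^kk^{C_2k^2}$. Otherwise this inequality holds trivially. By (8), $T\le k^{Ck^2}$. □

### C.4 Proof of Corollary 2

Fix a real $u\in\mathcal B_\pi$. For small $\delta>0$, the perturbation of the ReLU input is uniformly smaller than every non-zero $|\beta_j|$. Therefore
$$\frac{\mathcal N(\delta u)-\mathcal N(-\delta u)}{2\delta}=U_2e^{L_2}EU_1e^{L_1}U_0\Pi u,$$
where $E$ is diagonal, with entries $1,\frac12,0$ according as $\beta_j$ is positive, zero or negative.

By the standard energy estimate, the KdV solution with datum $\pm\delta u$ is $O(\delta)$ in $H^2$ on $[0,\tau]$. Duhamel's formula gives $\mathcal S(\pm\delta u)=\pm\delta S(\tau)u+O(\delta^2)$. The displayed linear map thus has error at most $\varepsilon$.

Its analogue of (5) is $e^{-Tp(i\theta)}$ times a linear combination of the entries of
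$$e^{L_2}\otimes e^{L_1}=e^{L_2\otimes I+I\otimes L_1}.$$
The coefficients are rational functions of $\theta$ and $e^{i\theta}$ of degree $O(k)$. Appendix C.3 uses only this structure, so it applies with $k^2$ in place of $k$. □

## D Proof of Theorem 2

We construct a generator that has a very accurate approximate eigenvector at every resolved frequency.

**Proposition 1.** *For all large $k$ there are $R\ge ck$ and a real skew-adjoint convolution $D$ of radius one, with $\|D\|\le Ck^2$, such that the following holds. For every real $|\theta|\le R$, some polynomial $\Psi$ of degree less than $k$ satisfies*
$$\|\Psi-e^{i\theta x}\|_{L^2(0,1)}\le(|\theta|/R)^R,\qquad\|(D(e^{i\theta})-i\theta)\Psi\|\le(2|\theta|/R)^{R^2/2}.$$

We first remove the resonances of a DG scheme (D.1–D.2). We then attach a delay line (D.3) and tune its couplings to cancel the dispersion error (D.4).

**Parameters** Let $\eta>0$ be a small absolute constant, and let $r=\lfloor k/3\rfloor$ be large in terms of $\eta$. Let $R$ be the largest even integer not exceeding $\eta r$, and put
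$$q=4R,\qquad N=R^2/2,\qquad\kappa=\eta^{r/8},\qquad\omega(s)=(s/R)^R.$$
In D.1–D.4, both $X\lesssim Y$ and $X=O(Y)$ mean $\|X\|\le C^r|Y|$, with $C$ **independent of $\eta$**. Any quantity that is $O(\kappa)$ is thus as small as we wish.

We write $z=e^s$ and use the square $\Omega=\{|\operatorname{Re}s|,|\operatorname{Im}s|\le\pi(R+\frac12)\}$. On $\Omega$ we have $|s|\le6\eta r$. On $\partial\Omega$ we have $|\sinh s|\ge1$ and $|\omega|\ge1$.

### D.1 The Base Scheme

Identify the space $\mathcal P$ of polynomials of degree less than $r$ on $(0,1)$ with $\mathbb C^r$, using the orthonormal Legendre basis. Let $\delta_0,\delta_1\in\mathcal P$ represent evaluation at $0$ and $1$. Both have norm $r$. Define
$$J=z\delta_0^\top-\delta_1^\top,\quad D^+=\partial+\delta_1J,\quad D^-=\partial+z^{-1}\delta_0J,\quad D^c=\tfrac12(D^++D^-).$$
Integration by parts gives $(D^-)^\sharp=-D^+$, and $D^--D^+=J^\sharp J$. The doubled conservative DG operator is
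$$D_0=\begin{pmatrix}D^c&\frac12J^\sharp J\\-\frac12J^\sharp J&-D^c\end{pmatrix}.$$

Let $t_s(x)=\sum_{j<r}(sx)^j/j!$. The quantities $t_s-e^{sx}$, $t_s'-st_s$ and $J(e^s)t_s$ are $O(\kappa^4)$ on $\Omega$ and vanish to order $r$ at $s=0$. Thus $(t_s,0)$ is an approximate eigenvector of $D_0(e^s)$. It resonates with $(0,t_{-s})$ at the points $s_l=i\pi l$, $|l|\le R$. We perturb $D_0$ so that the second mode decouples exactly at these points.

For each sign $\pm=(-1)^l$, the corresponding vectors $t_{-s_l}$ are orthonormal up to $O(\kappa^4)$. Multiplying by the inverse square root of their Gram matrix gives orthonormal vectors $y_l=t_{-s_l}+O(\kappa^4)$ with $y_{-l}=\bar y_l$. Let $Y_\pm$ be the orthogonal projection onto their span. Set
$$E_\pm=\sum_{(-1)^l=\pm1}s_ly_ly_l^*+D^c(\pm1)-(I-Y_\pm)D^c(\pm1)(I-Y_\pm),$$
$$E=\sum_\pm\frac{2\pm(z+z^{-1})}4E_\pm,\qquad\tilde J=J-\sum_\pm\frac{1\pm z}2J(\pm1)Y_\pm.$$
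The matrices $E_\pm$ are real and skew-symmetric. They are $O(\kappa^4)$, because $D^c(\pm1)y_l=-s_ly_l+O(\kappa^4)$. Also $J(\pm1)Y_\pm=O(\kappa^4)$. Hence
$$D_1=\begin{pmatrix}D^c&\frac12J^\sharp\tilde J\\-\frac12\tilde J^\sharp J&-D^c+E\end{pmatrix}$$
is real, skew-adjoint and of radius one, and it has the following properties.

(a) $D_1-D_0=O(\kappa^4)$ on $\Omega$.

(b) $D_1(e^{s_l})(0,y_l)=s_l(0,y_l)$ for $|l|\le R$.

(c) $(D_1(e^s)-s)(t_s,0)$ is $O(\kappa^4)$ on $\Omega$ and vanishes to order $r$ at $0$.

### D.2 Absence of Resonances

Put $\mathbf e=(\delta_0,0)$. For unknowns $X=(v,y)\in\mathcal P^2$ and $\alpha\in\mathbb C$, consider
$$(D_1(e^s)-s)X+\alpha\mathbf e=(f_1,f_2),\qquad-v(0)=-a. \tag{9}$$
The matrix $\mathcal M(s)$ of this system satisfies $\mathcal M(-s)^\top=-\mathcal M(s)$. It is skew-Hermitian for imaginary $s$.

**Lemma 4.** *The inverse $\mathcal M^{-1}$ is $O(1)$ on $\partial\Omega$. Its only singularities in $\Omega$ are simple poles at the $s_l$. On data with $f_2=0$, it is holomorphic and $O(1)$ throughout $\Omega$.*

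*Proof.* **Integral form.** Let $Vg=\int_0^xg$, and let $P_j$ be the shifted Legendre polynomials with $P_j(1)=1$. For $g\in\mathcal P$, define $V_\pm g$ by replacing $P_r$ with $\mp P_{r-1}$ in the expansion of $Vg$. The identities
$$2\delta_1=P_r'+P_{r-1}',\qquad2\delta_0=(-1)^{r-1}(P_r'-P_{r-1}')$$
show that $D^\pm w=g$ holds exactly when
$$w=\xi+V_\pm g,\qquad(z-1)\xi=\int_0^1g$$
for a constant $\xi$. Indeed, substitution proves sufficiency. For necessity, take $\xi=w(0)$ for $D^+$ and $\xi=w(1)/z$ for $D^-$. The second equation follows by integration. The difference $w-\xi-V_\pm g$ then vanishes at an endpoint, and its derivative is a multiple of $\delta_1$ or $\delta_0$. These have degree exactly $r-1$, so the difference is zero.

The equation $D_0X=g$ is equivalent to $D^+(v-y)=g_1+g_2$ and $D^-(v+y)=g_1-g_2$. With $\Sigma=\operatorname{diag}(1,-1)$, it therefore becomes
$$X=\xi+\mathcal Vg,\qquad(z-1)\xi=\Sigma\int_0^1g,\qquad\xi\in\mathbb C^2, \tag{10}$$
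where
$$\mathcal V=\frac12\begin{pmatrix}V_++V_-&V_+-V_-\\V_--V_+&-V_+-V_-\end{pmatrix}.$$

**Powers of $\mathcal V$.** The difference $\mathcal V-\Sigma V$ vanishes on degrees below $r-1$, and its range is orthogonal to those degrees. Since $VP_j=(P_{j+1}-P_{j-1})/(4j+2)$ for $j\ge1$, the matrix $\mathcal V$ is block tridiagonal. Its norm on Legendre degrees at least $r/2$ is at most $C/r$.

Split a vector at degree $r-\lfloor r/4\rfloor$ and use $\|V^j\|\le1/j!$. This gives $\|\mathcal V^j\|\le1/j!+(C/r)^j$ for $j\le\lfloor r/4\rfloor$. By submultiplicativity, $\mathcal V^j\lesssim(C/r)^j$ for all $j$.

The Neumann series for $(I-s\mathcal V)^{-1}$ thus converges on $\Omega$ and is $O(1)$. Its terms with $j\ge r-1$ sum to $O(\kappa^4)$, as do those for $(I-s\Sigma V)^{-1}$. The earlier terms of the two series agree when applied to constants, and also after integration over $(0,1)$.

**Reduction to three unknowns.** Substitute $g=(s+D_0-D_1)X+(f_1,f_2)-\alpha\mathbf e$ in (10). By (a), the first equation can be solved for $X$, with holomorphic $O(1)$ coefficients. The second equation and $v(0)=a$ then form a $3\times3$ system for $(\xi_1,\xi_2,\alpha)$.

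We have $(I\mp sV)^{-1}1=e^{\pm sx}$ and
$$\int_0^1(I-sV)^{-1}\delta_0=\int_0^1e^{s(1-x)}\delta_0(x)\,dx=e^s+O(\kappa^4).$$
The matrix of the $3\times3$ system is therefore
$$\begin{pmatrix}0&0&e^s\\0&2\sinh s&O(1)\\1&0&O(1)\end{pmatrix}+O(\kappa^4).$$
Its determinant is $-2e^s\sinh s+O(\kappa^4)$, which gives the bound on $\partial\Omega$. By Rouché's theorem the determinant has exactly $2R+1$ zeros in $\Omega$. By (b), these are the points $s_l$, and they are simple. So $\mathcal M^{-1}$ has simple poles, and $\ker\mathcal M(s_l)$ is spanned by $(0,y_l,0)$.

The residue of $\mathcal M^{-1}$ at $s_l$ annihilates the range of $\mathcal M(s_l)$. Since $\mathcal M(s_l)$ is skew-Hermitian, that range is $(0,y_l,0)^\perp$, which contains all data with $f_2=0$. The maximum principle finishes the proof. □

For $f_2=0$, the symmetry of $\mathcal M$ lets us write the solution of (9) as
$$v=a\,v_0(s)+\mathcal G(s)f_1,\qquad\alpha=a\,\alpha_0(s)+v_0(-s)^\top f_1. \tag{11}$$
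Here $\alpha_0$ is odd and $\mathcal G(-s)^\top=-\mathcal G(s)$.

Let $(X_0,\alpha_0)$ be the solution with $a=1$ and $f_1=f_2=0$. By (c) and Lemma 4, $X_0-(t_s,0)$ and $\alpha_0$ are holomorphic, are $O(\kappa^4)$ on $\partial\Omega$, and vanish at $0$ to order at least $r-1\ge2R$. By the maximum principle,
$$X_0-(t_s,0)=O(\kappa^4\omega^2),\qquad\alpha_0=O(\kappa^4\omega^2). \tag{12}$$

### D.3 Taps and the Delay Line

**Taps** Let $\varphi(s)=\sum_j c_js^j$ be holomorphic and $O(1)$ on $|s|\le r$, with real coefficients. Define a real row vector $\langle\varphi\rangle$ by
$$\langle\varphi\rangle v=R^{-R}\sum_{j<r/2}c_jv^{(R+j)}(0).$$
We have $c_j\lesssim r^{-j}$, $v^{(n)}(0)\lesssim n!\|v\|$ and $(R+j)!\le R^Rr^j$. Hence $\langle\varphi\rangle=O(1)$. Since $t_s^{(n)}(0)=s^n$ for $n<r$, (12) gives
$$\langle\varphi\rangle v_0(s)=\omega(s)\big(\varphi(s)+O(\kappa^4)\big)\qquad(|s|\le R). \tag{13}$$

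**Delay Line** Put $M=4r$. Let $A(z)$ be the $2q\times2q$ tridiagonal matrix with zero diagonal and
$$A_{i+1,i}=\beta_i(z),\quad A_{i,i+1}=-\beta_i(1/z),\qquad\beta_{2j+1}=M,\quad\beta_{2j}=Me^{-j}z.$$
It is diagonally similar to $A(1)$. Let $d_j(s)$ be the determinant of $A(1)-s$ with its first $2j$ rows and columns deleted, with $d_q=1$. This is a real even polynomial.

Each of these trailing blocks of $A(1)$ is skew-symmetric and lies within $M/e$ of $M$ times an orthogonal matrix. Hence
$$(M/4)^{2q-2j}\le|d_j(s)|\le(2M)^{2q-2j}\qquad(|s|\le r).$$
Let $\mathcal R(s)=(A(e^s)-s)^{-1}$ and $\Gamma_j=e^{-j(j+1)/2}$. For $0\le j<q$, Cramer's rule gives
$$\mathcal R_{2j+2,1}=z^j\Gamma_jg_j,\qquad\mathcal R_{1,2j+2}=-z^{-j}\Gamma_jg_j,\qquad g_j=-M^{2j+1}d_{j+1}/d_0. \tag{14}$$
Each $g_j$ is even, and $g_j^{\pm1}=O(1)$ on $|s|\le r$. The entry $g:=\mathcal R_{11}$ is odd and $O(1)$ there.

Put $\Phi(s)=e^{(\operatorname{Re}s)^2/2}$. The geometric decay of the links was chosen so that
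$$\prod_{j\ge1}\max(1,e^{|\operatorname{Re}s|-j})\le\Phi(s).$$
Let $|s|\le R$ and $\|Z\|\le1$. Hadamard's inequality, applied to rows, shows that the determinant and the adjugate of $A(e^s)-s+Z$ are both $O(d_0\Phi)$. Applying the Schwarz lemma along the complex line through $Z$ yields
$$\frac{\det(A-s+Z)}{d_0}=1+O(\|Z\|\Phi),\quad\frac{\operatorname{adj}(A-s+Z)}{d_0}=\mathcal R+O(\|Z\|\Phi),\quad\mathcal R=O(\Phi). \tag{15}$$

### D.4 Cancelling the Dispersion Error

**Free Parameters** Let $\mathcal K$ be the compact convex set of real odd polynomials $G=\sum_{n<N}G_ns^n$ with
$$|G_n|\le(e/2n)^{n/2}=\min_{\rho>0}\rho^{-n}e^{\rho^2/4}.$$
The minimum is attained at $\rho=\sqrt{2n}\le R$. For $G\in\mathcal K$, let $W(x)=\pi^{-1/2}G(-\partial_x)e^{-x^2}$. Then $W$ is real and odd, and
$$\int_{\mathbb R}W(x)e^{sx}dx=e^{s^2/4}G(s).$$
Invert this transform along $\operatorname{Re}s=x$, and use $|G_ns^n|e^{-|s|^2/4}\le\min(1,2(n+2)/|s|^2)$. The result is
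$$|W(x)|\le CN^2e^{-x^2/2}. \tag{16}$$
For $0\le j<q$, define
$$\varphi_j(s)=\frac1{\Gamma_jg_j(s)}\int_0^1W(j+x)e^{-sx}dx.$$
By (16), $\varphi_j=O(1)$ on $|s|\le r$. This estimate and all those below are uniform in $G\in\mathcal K$.

**The Generator** Let $B$ be the $2q\times r$ matrix whose first row is $\kappa\langle1\rangle$, whose row $2j+2$ is $\kappa^2\langle\varphi_j\rangle$, and whose other rows vanish. Put
$$K=\tfrac12\kappa^2\big(\langle g\rangle^\top\langle1\rangle-\langle1\rangle^\top\langle g\rangle\big).$$
For $X=(v,y)$ and $w\in\mathbb C^{2q}$, define
$$D(X,w)=\big(D_1X+(Kv-B^\top w,\,0),\ Bv+Aw\big).$$
Store $v$ in the first $r$ Legendre channels and $(y,w)$ in the next $r+2q$. Let $D$ vanish on the remaining channels. Then $D$ is real, skew-adjoint and of radius one. Since $\|\partial\|\le Cr^2$ on $\mathcal P$, we have $\|D\|\le Ck^2$.

**The Residual** For $|s|\le R$, we seek $\Psi=(X,w)$ with
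$$v(0)=1,\qquad(D(e^s)-s)\Psi=-\alpha(\mathbf e,0).$$
This is (9) with $f_1=B^\top w-Kv$ and $f_2=0$, together with $Bv+(A-s)w=0$. Put
$$H=(I+\mathcal GK)^{-1},\qquad v_1=Hv_0,\qquad\mathcal A=A-s+BH\mathcal GB^\top.$$
Using (11) and $I-KH\mathcal G=H(-s)^\top$, we find that wherever $\mathcal A$ is invertible there is a solution with $w=-\mathcal A^{-1}Bv_1$ and
$$\alpha=\alpha_0-v_0(-s)^\top Kv_1(s)-(Bv_1(-s))^\top\mathcal A^{-1}Bv_1(s). \tag{17}$$

Both $KH$ and $\mathcal A$ change sign when transposed with $s$ replaced by $-s$. Hence $\alpha$ is odd. Since $\mathcal A$ has even size, its determinant is even. Therefore
$$F=\alpha\det\mathcal A/d_0$$
extends to an odd holomorphic function on $|s|\le R$ with real Taylor coefficients. It depends continuously on $G$.

By (13), $Kv_0=O(\kappa^2\omega)$, so $v_1-v_0=O(\kappa^2\omega)$. Since $\omega$ is even and $g$ is odd,
$$v_0(-s)^\top Kv_1=-\kappa^2\omega^2g+O(\kappa^4\omega^2),$$
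$$Bv_1=\kappa\omega\Big(e_1+\kappa\sum_j\varphi_je_{2j+2}+O(\kappa^2)\Big),$$
where the $e_j$ are coordinate vectors.

Insert these expansions in (17), and use (12) and (15) with $Z=BH\mathcal GB^\top=O(\kappa^2)$. The two terms $\pm\kappa^2\omega^2g$ cancel. By (14), the coefficient of $-\kappa^3\omega^2$ is
$$\sum_{j<q}\Gamma_jg_j(s)\big(z^j\varphi_j(-s)-z^{-j}\varphi_j(s)\big)=\int_{-q}^qW(x)e^{sx}dx.$$
By (16) and $q=4R$, extending this integral to $\mathbb R$ changes it by $O(e^{-4R^2})$. This is $O(\kappa^4)$ for large $r$. We conclude that
$$F=\omega^2\big(-\kappa^3e^{s^2/4}G+O(\kappa^4\Phi)\big)\qquad(|s|\le R). \tag{18}$$

**The Fixed Point** By (18), the function $Q=\kappa^{-3}e^{-s^2/4}F/\omega^2$ is holomorphic. Since $|e^{-s^2/4}|\Phi(s)=e^{|s|^2/4}$, for small $\eta$ we have
$$|Q(s)+G(s)|\le e^{|s|^2/4}\qquad(|s|\le R).$$
Cauchy's estimates on the circles $|s|=\sqrt{2n}$ show that the Taylor polynomial of $Q+G$ of degree less than $N$ lies in $\mathcal K$. This defines a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, which we now take as $G$. For this choice, $Q$ vanishes to order $N$ at $0$.

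On $|s|=R$ we have $|Q|\le(N+1)e^{N/2}$. The Schwarz lemma gives
$$|Q(i\theta)|\le(N+1)(\sqrt e\,|\theta|/R)^N.$$
On the imaginary axis $\Phi=1$, so (15) gives $|\det\mathcal A/d_0|\ge\frac12$ and $\mathcal A^{-1}=O(1)$. Hence
$$\alpha\mathbf e=O\big(\kappa^3(\sqrt e\,|\theta|/R)^N\big).$$
Moreover $w=O(\kappa\omega)$ and $f_1=O(\kappa^2\omega)$. Lemma 4 and (12) then give $\Psi-e^{i\theta x}=O(\kappa\omega)$. For small $\eta$, the powers of $\kappa$ absorb the implicit factors $C^r$. This proves Proposition 1. □

### D.5 The Error Estimate

The bound $\|e^{tL}\|\le e^{\gamma t}$ follows from the spectral theorem. Restore $h$, and consider a single Fourier mode $e^{i\theta x}$ on the reference cell, with $|\theta|\le\sigma$. Compare it with $\Psi$ at times $0$ and $t$. Duhamel's formula bounds its error by
$$e^{\gamma t}\Big[2\|\Psi-e^{i\theta x}\|+t\big\|\big(p(D(e^{i\theta})/h)-p(i\theta/h)\big)\Psi\big\|\Big].$$
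By Proposition 1, the first norm is at most $(\sigma/R)^R$. The second is at most
$$m(Ck^2)^{m-1}\sum_{j\ge1}|p_j|h^{-j}(2\sigma/R)^{R^2/2}.$$

Finally, decompose $u\in\mathcal B_\sigma$ by the Fourier transform in the cell index. Each fiber contains at most $1+\sigma$ modes $e^{i(\theta+2\pi l)x}$, and these are orthonormal on $(0,1)$. By Cauchy–Schwarz and Parseval, the operator error is at most $\sqrt{1+\sigma}$ times the largest error of a single mode. For $k\ge k_0(m)$, the polynomial prefactors are absorbed by $3^R$ and $(3/2)^{R^2/2}$. This gives (3). □
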